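# Universal Stability of Convex Programs with Probabilistic Constraints at High Probability Levels

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 52A40.

*Keywords.* probabilistic constraints, quantitative stability, log-concave measures, dimension-free inequalities, empirical approximation.

**Abstract.** We consider convex programs with a joint probabilistic constraint at level $1-\varepsilon$ and replace the distribution by an arbitrary one at discrepancy $\alpha$. The distance between two decisions is the probability that exactly one of them violates the random constraint. For normal distributions and $\alpha<\varepsilon\le0.05$, least-norm solutions of the two problems are at distance at most $6\sqrt{\varepsilon\alpha}$, whatever the dimensions, the cost and the constraints. No Slater or growth condition is needed. For small $\varepsilon$, a bound of the same form holds for log-concave densities whose potential is self-concordant or has a bounded Hessian, with constant and threshold depending only on an affinely invariant smoothness parameter. In the same cases, the empirical problem with $m$ variables attains relative accuracy $\eta$ in the risk, at fixed confidence, from $O(\varepsilon^{-1}(m\eta^{-3/2}+\eta^{-2}))$ observations. Examples show that the exponents are sharp and that log-concavity alone is not sufficient.

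## 1 Introduction

When a decision $x$ is taken before a random vector $\xi$ is observed, a requirement $\xi\in H(x)$ is usually imposed only with high probability. This leads to the problem

$$(P)\qquad \min\{g(x)\mid x\in X,\ \mu(H(x))\ge 1-\varepsilon\},$$

where $\mu$ is the distribution of $\xi$ on $\mathbb R^s$ and $\varepsilon\in(0,1)$ is the admitted risk. Our standing assumptions are:

$$g:\mathbb R^m\to\mathbb R\text{ is convex},\quad X\subseteq\mathbb R^m\text{ is closed and convex},\quad H:\mathbb R^m\rightrightarrows\mathbb R^s\text{ has closed convex graph}.\tag{1}$$

The main special case is $H(x)=\{z\mid z\le h(x)\}$ with concave $h_i$. The constraint then reads $F_\mu(h(x))\ge1-\varepsilon$, where $F_\mu$ is the distribution function.

In practice $\mu$ is replaced by an estimate $\nu$, and the resulting problem need not be convex. Building on Römisch and Schultz [19], Henrion [8] proved upper semicontinuity of the solution set for $r$-concave $\mu$ under a Slater and a boundedness condition. He gave log-concave examples without lower semicontinuity and without any Hölder rate. He then asked whether strong convexity of $F_\mu^r$, which restores a rate, is as widespread as its convexity. Assuming this property and structural conditions on the data, Henrion and Römisch [9, 10] obtained the Hölder exponent $1/2$; see [22] for a recent approach by relaxation. The estimates of [9, 10] are local, and their constants depend on the program. They do not tell in advance how well $\mu$ must be known when $s$ is large or $\varepsilon$ is small.

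We show that for broad classes of measures and small $\varepsilon$ *the constant does not depend on the program at all*, provided decisions are compared through the events $H(x)$ which they protect against. There are three results.

- Theorem 3.1 derives such a universal estimate from a property of $\mu$ which we call tail convexity. For smooth log-concave $\mu$, this property is also necessary for the estimate to hold for $\mu\otimes\mu$ (Example 6.4). A by-product is an explicit answer to Henrion's question at high probability levels (Corollary 3.3).
- Theorem 4.1 proves tail convexity, with parameters independent of $s$, for normal distributions and for log-concave densities with a self-concordant potential or a bounded Hessian.
- Theorem 5.1 treats empirical approximations. The distribution-free sample sizes of [4, 16] grow like $m\eta^{-2}$, up to logarithms, in the relative accuracy $\eta$. For tail convex measures and small $\varepsilon$ this drops to $m\eta^{-3/2}+\eta^{-2}$, for every program satisfying (1).

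The geometric core is a stability estimate of Brunn–Minkowski type for convex sets of large measure (Lemma 3.2). The closest result known to us is the sharp stability of the Borell–Brascamp–Lieb inequality [7]. It is far more general, but it holds up to translations and its constants depend on the dimension. Dimension-free stability in the Gaussian case was raised as a problem in [20]. Borrowed techniques are credited where they are used.

## 2 Preliminaries

### 2.1 Tail convex probability measures

We write $R(A)=1-\mu(A)$ for the risk of a set, and $R(x)=R(H(x))$. Recall that $\mu$ is *$r$-concave*, $r<0$, if $\mu(\cdot)^r$ is convex under Minkowski combinations of convex sets of positive measure. Measures with a log-concave density have this property.

Let $\theta\in(0,1)$ and $\varepsilon_0\in(0,1/2]$. We call $\mu$ **$(\theta,\varepsilon_0)$-tail convex** if

$$R((1-\lambda)A+\lambda B)^{1-\theta}\le(1-\lambda)R(A)^{1-\theta}+\lambda R(B)^{1-\theta}\tag{2}$$

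for all $\lambda\in[0,1]$ and all closed convex $A,B\subseteq\mathbb R^s$ with $R(A),R(B)<\varepsilon_0$.

By monotonicity of power means, (2) remains true for smaller $\theta$, including $\theta=0$. Taking preimages shows that affine images of $\mu$ are tail convex with the same parameters. Related concavity powers of measures are studied in [12, 15]. Note that (2) asserts no gain at all when $R(A)=R(B)$, which is the case that matters for stability.

### 2.2 The parametric problem and the distance between decisions

For a probability measure $\nu$, let $(P_\nu)$ be problem $(P)$ with $\nu$ in place of $\mu$. Its optimal value is $\varphi(\nu)$ and its solution set is $\Psi(\nu)$. By $\Psi_0(\nu)$ we denote the set of solutions of least Euclidean norm. The function $x\mapsto\nu(H(x))$ is upper semicontinuous by Fatou's lemma, so $\Psi_0(\nu)\ne\emptyset$ whenever $\Psi(\nu)\neq\emptyset$. Conditions for the existence of solutions are given in [8]. Put

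$$\alpha(\mu,\nu)=\sup_{x\in X}|\mu(H(x))-\nu(H(x))|,\qquad d(x,y)=\mu\big(H(x)\,\triangle\,H(y)\big).$$

The number $\alpha(\mu,\nu)$ is at most the discrepancy used in [8]. The pseudometric $d(x,y)$ is the probability that exactly one of the two decisions fails.

For $H(x)=\{z\mid z\le h(x)\}$, the number $\alpha$ is at most the Kolmogorov distance. If moreover $F_\mu$ is differentiable at $h(x)$, then

$$d(x,y)=\sum_i\partial_iF_\mu(h(x))\,|h_i(y)-h_i(x)|+o(|h(y)-h(x)|).$$

Thus $d$ weights each inequality by its effect on the probability. It does not see changes of $x$ which leave $H(x)$ unchanged.

We write $x\prec y$ if $(g(x),|x|)$ is lexicographically smaller than $(g(y),|y|)$, and $x\preceq y$ if $y\prec x$ fails. Then $\Psi_0(\nu)$ consists of the $\prec$-minimal feasible points.

**Proposition 2.1** *If $x\ne y$, $x\preceq y$ and $z$ lies strictly between $x$ and $y$, then $z\prec y$. In particular, all sets $\{x\mid x\prec w\}$ are convex, and a convex set has at most one $\prec$-minimal point.*

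**Proof.** We have $g(z)\le g(y)$. Equality forces $g(x)=g(y)$, hence $|x|\le|y|$ and $|z|<|y|$. ∎

## 3 Universal Stability

The following theorem is our main result on solutions.

**Theorem 3.1** *Assume (1) and let $\mu$ be $(\theta,\varepsilon_0)$-tail convex. Let $\nu$ be any probability measure such that $\alpha=\alpha(\mu,\nu)$ satisfies $2\varepsilon+\alpha<\varepsilon_0$. Then*

$$d(x,y)^2\le\frac{12}{\theta}\Big(\varepsilon+\frac\alpha2\Big)\alpha\tag{3}$$

*for all $x\in\Psi_0(\mu)$ and $y\in\Psi_0(\nu)$.*

*Suppose in addition that $\mu$ is $r$-concave for some $r<0$, and that the constraint is binding in the sense that some $w\in X$ has $g(w)<\varphi(\mu)$ and $\mu(H(w))>0$. Then (3) holds for all $x\in\Psi(\mu)$ and $y\in\Psi(\nu)$.*

The proof rests on the fact that (2) improves itself to a strong convexity property. We replace two sets by their intersection and their union, a device known in additive number theory as Dyson's transform or $e$-transform [21, Ch. 5].

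**Lemma 3.2** *Let $\mu$ be $(\theta,\varepsilon_0)$-tail convex, and let $A,B$ be closed convex sets with $R(A)+R(B)<\varepsilon_0$. With $\bar R=(R(A)+R(B))/2$,*

$$\theta\,\mu(A\triangle B)^2\le8\bar R\,\Big(\bar R-R\Big(\frac{A+B}2\Big)\Big).\tag{4}$$

**Proof.** We may assume $\bar R>0$. Intersecting with large balls and passing to the limit, we may also assume that $A$ and $B$ are compact.

If $u\in A\cap B$ and $v\in A\cup B$, then $u+v\in A+B$. Since $A+B$ is convex,

$$(A\cap B)+\operatorname{conv}(A\cup B)\subseteq A+B.$$

Put $t=\mu(A\triangle B)/(2\bar R)\in[0,1]$. Then $R(A\cap B)=(1+t)\bar R<\varepsilon_0$ and $R(\operatorname{conv}(A\cup B))\le(1-t)\bar R$. With $q=1-\theta$, inequality (2) for these two sets gives

$$R\Big(\frac{A+B}2\Big)^q\le\bar R^{\,q}\,\frac{(1+t)^q+(1-t)^q}2 .$$

Expand $(1-v)^q=1-\sum_{j\ge1}c_jv^j$. Here $c_j>0$ and $c_{j+1}/c_j=(j-q)/(j+1)\ge\theta/2$. Hence $c_{2j}\ge(\theta/2)^jc_j$, and

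$$\frac{(1+t)^q+(1-t)^q}2=1-\sum_{j\ge1}c_{2j}t^{2j}\le\Big(1-\frac{\theta t^2}2\Big)^q .$$

So $R((A+B)/2)\le\bar R(1-\theta t^2/2)$, which is (4). ∎

**Proof of Theorem 3.1.** Let $x\ne y$ and $z=(x+y)/2$. It suffices to show

$$R(x)\le\varepsilon,\qquad R(y)\le\varepsilon+\alpha,\qquad R(z)\ge\varepsilon-\alpha.\tag{5}$$

Indeed, $H(z)\supseteq(H(x)+H(y))/2$ by (1). So Lemma 3.2 applies with $\bar R\le\varepsilon+\alpha/2$ and with the last factor in (4) at most $3\alpha/2$. This gives (3).

The first two relations in (5) follow from feasibility. Suppose that $R(z)<\varepsilon-\alpha$. Then $z$ is feasible for both problems. By Proposition 2.1, $z\prec x$ or $z\prec y$, which is impossible for least-norm solutions.

In the binding case, $r$-concavity shows that $z_t=(1-t)z+tw$ still satisfies $R(z_t)<\varepsilon-\alpha$ for small $t>0$. So $z_t$ is feasible for both problems, and $g(z_t)<\max\{g(x),g(y)\}$. This contradicts the optimality of $x$ or of $y$. ∎

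For $\nu=\mu$, the second part says that all solutions protect against the same event, up to null sets. The constant 12 in (3) cannot be replaced by 11.6 (Example 6.1).

We now return to the question in [8].

**Corollary 3.3** *Let $\mu$ be $(\theta,\varepsilon_0)$-tail convex. If $F=F_\mu$ is of class $C^2$ near $z$ and $0<1-F(z)<\varepsilon_0/2$, then*

$$-\nabla^2F(z)[v,v]\ge\frac{\theta}{1-F(z)}\Big(\sum_i|v_i|\,\partial_iF(z)\Big)^2\qquad\text{for all }v\in\mathbb R^s.$$

*If all $\partial_iF(z)>0$, then near $z$ the function $F$ is strongly concave and $F^r$ is strongly convex for every $r<0$.*

**Proof.** Apply (4) to the cells $z\pm tv+\mathbb R^s_-$. Their intersection is the cell with vertex $(z_i-t|v_i|)_i$. So their symmetric difference has measure $2t\sum_i|v_i|\partial_iF(z)+O(t^2)$. The last factor in (4) equals $-\tfrac12t^2\nabla^2F(z)[v,v]+o(t^2)$. Let $t\downarrow0$. The final assertion follows from the chain rule. ∎

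## 4 Verifiable Conditions for Tail Convexity

Below, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\|\cdot\|$ is the Frobenius norm.

**Theorem 4.1** *There is an absolute constant $c>0$ such that $\mu$ is $(\theta,\varepsilon_0)$-tail convex in each of the following cases.*

1. *$\mu$ is normal, possibly degenerate, $\varepsilon_0<1/2$ is arbitrary, and $\theta=\varepsilon_0q/\phi(q)$ with $q=\Phi^{-1}(1-\varepsilon_0)$.*
2. *$\mu$ has density $e^{-V}$ on an open convex set $\Omega$, the potential $V$ is self-concordant with constant $M>0$, and $\theta=\varepsilon_0=c/(1+M^2)$. Self-concordance means that $V\in C^3(\Omega)$ is convex, tends to $\infty$ at $\partial\Omega$, and satisfies $|\nabla^3V[u,u,u]|\le2M(\nabla^2V[u,u])^{3/2}$.*
3. *$\mu$ has covariance matrix $\Sigma$ and density $e^{-V}$, where $V\in C^3(\mathbb R^s)$ and $0\le\nabla^2V\le\kappa\Sigma^{-1}$, and $\theta=\varepsilon_0=c/\kappa^2$.*

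In case 1, $\theta\to1$ as $\varepsilon_0\to0$, and $\theta>0.66$ for $\varepsilon_0=0.15$. So for every normal distribution and $\alpha<\varepsilon\le0.05$, estimate (3) gives

$$d(x,y)\le6\sqrt{\varepsilon\alpha}.$$

Case 2 contains the Dirichlet distributions and all products of gamma and beta distributions whose shape parameters are at least $1+a$, $a>0$, with $M=a^{-1/2}$. Case 3 contains the sum of *any* log-concave random vector with regular covariance $\Sigma_0$ and an independent normal error with covariance $\sigma^2\Sigma_0$, with $\kappa=1+\sigma^{-2}$.

Case 1 follows from Ehrhard's inequality; see [3] for inequalities of this kind for other radial measures. Cases 2 and 3 need a different argument, which we prepare by three lemmas. In them, $\mu$ is as in case 2 or 3, with $\Omega=\mathbb R^s$ in case 3. We put $L=\Delta-\nabla V\cdot\nabla$. A *smooth body* is a compact convex subset of $\Omega$ with nonempty interior and $C^\infty$ boundary of positive curvature. For a vector field $u$ on a smooth body $A$, let

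$$D=\int_A\|\nabla u\|^2d\mu,\qquad W=\int_A\nabla^2V[u,u]\,d\mu .$$

The first lemma is due to Kolesnikov and Milman [13]; see also [12, Props. 3.2, 3.4 and Sect. 3.3]. It combines the second variation of the measure with Reilly's formula for the solution of a Neumann problem.

**Lemma 4.2** *Let $A_0,A_1$ be smooth bodies, $A_t=(1-t)A_0+tA_1$ and $f(t)=\mu(A_t)$. Then $f$ is of class $C^2$. For each $t\in(0,1)$ there is $\psi\in C^2(A_t)$ with $L\psi\equiv f'(t)/f(t)$ such that, for $A=A_t$ and $u=\nabla\psi$,*

$$f''(t)\le f'(t)^2/f(t)-(D+W).$$

We need a lower bound for $D+W$. If this energy were small, a long step along $u$ would map most of $A$ injectively onto a set of probability greater than one. Injectivity comes from the next lemma, a variant of the dimension-free Lusin approximation of Ambrosio, Bruè and Trevisan [1], whose semigroup strategy we follow.

**Lemma 4.3** *Let $A$ be a smooth body, $u\in C^1(A;\mathbb R^s)$ and $b>0$. There is a Borel set $G\subseteq\operatorname{int}A$ with $\mu(A\setminus G)\le3D/(2b^2)$ such that $\|\nabla u\|\le b$ on $G$ and $|u(x)-u(y)|<8b|x-y|$ for all distinct $x,y\in G$.*

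**Proof.** Let $P_t$ be the Neumann semigroup of $L$ on $A$. It is a Feller semigroup, symmetric in $L^2(\mu|_A)$. Since $A$ and $V$ are convex, the local Poincaré inequalities

$$2t|\nabla P_tv|^2\le P_t(v^2)-(P_tv)^2\le2tP_t|\nabla v|^2\qquad(v\in C^1(A))\tag{6}$$

hold [23, Ch. 3]. Define

$$\Gamma_1(x)=\int_0^\infty|\partial_tP_tu(x)|^2dt,\qquad\Gamma_2(x)=\sup_{T>0}\frac1T\int_0^TP_t\|\nabla u\|^2(x)\,dt .$$

The spectral theorem gives $\int_A\Gamma_1d\mu=D/2$. Hopf's maximal ergodic inequality [14] gives $\mu(\Gamma_2>b^2)\le D/b^2$. So $G=\{x\in\operatorname{int}A\mid\Gamma_1(x)\le b^2,\ \Gamma_2(x)\le b^2\}$ has the required measure. Letting $T\to0$ shows that $\|\nabla u\|\le b$ on $G$.

Let $x,y\in G$ and $\ell=|x-y|>0$. By the bound on $\Gamma_2$, there is $t\in[\ell^2/2,\ell^2]$ with

$$P_t\|\nabla u\|^2(x)+P_t\|\nabla u\|^2(y)\le4b^2.$$

For $0\le v\le1$, the left part of (6) yields $|P_tv(x)-P_tv(y)|\le\ell/\sqrt{8t}\le1/2$. Hence the kernels $P_t(x,\cdot)$ and $P_t(y,\cdot)$ dominate a common measure $\pi$ of mass at least $1/2$. By the right part of (6),

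$$\tfrac12|P_tu(x)-P_tu(y)|^2\le2\int\big(|u-P_tu(x)|^2+|u-P_tu(y)|^2\big)d\pi\le16b^2\ell^2 .$$

Finally, $|u-P_tu|\le\sqrt{t\Gamma_1}\le b\ell$ at $x$ and at $y$, by the Cauchy–Schwarz inequality. The claim follows because $2+\sqrt{32}<8$. ∎

In case 3 we also use the recently proved Kannan–Lovász–Simonovits inequality [2]. It states that every log-concave probability measure $\tilde\mu$ satisfies

$$\operatorname{Var}_{\tilde\mu}v\le C_0\,\|\operatorname{Cov}\tilde\mu\|_{\rm op}\int|\nabla v|^2d\tilde\mu\tag{7}$$

for smooth $v$, with an absolute constant $C_0$. By affine invariance we assume from now on that $\Sigma=I$ in case 3. Integration by parts and the Cramér–Rao inequality then give $\int\nabla^2V\,d\mu\ge I$. In particular, $\kappa\ge1$.

**Lemma 4.4** *Let $A$ be a smooth body, $f=\mu(A)$, and $u=\nabla\psi$, where $\psi\in C^2(A)$ and $L\psi\equiv a$ is constant. In case 3 assume $1-f\le1/(2\kappa)$. Then*

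$$D+W\ge\frac{(af)^2}{4K(1-f)},$$

*where $K=97+4M^2$ in case 2, and $K=C_1\kappa^2$ with an absolute constant $C_1\ge1$ in case 3.*

**Proof.** Let $a\neq0$ and $\tau\ne0$. Take $G$ from Lemma 4.3 with $b=1/(8|\tau|)$. Then $\mu(A\setminus G)\le96\tau^2D$, and $T=\mathrm{id}+\tau u$ is injective on $G$. On $G$, the symmetric matrix $\tau\nabla u$ has eigenvalues in $[-1/8,1/8]$, so

$$\log\det\nabla T\ge\tau\Delta\psi-\tau^2\|\nabla u\|^2 .$$

In case 2, put $w=\nabla^2V[u,u]$ and remove from $G$ the points with $M^2\tau^2w>1/4$. They have measure at most $4M^2\tau^2W$. At the remaining points, the standard bound for self-concordant functions [18, Sect. 5.1], together with $-t-\log(1-t)\le t^2$ on $[0,1/2]$, gives $T(x)\in\Omega$ and

$$V\circ T\le V+\tau\nabla V\cdot u+\tau^2w.\tag{8}$$

In case 3, (8) holds everywhere with $w=\kappa|u|^2$. To estimate $\int_Aw\,d\mu$, let $\bar u$ be the mean of $u$ under $\mu|_A/f$. This measure has covariance at most $2I$, so (7) gives $\int_A|u-\bar u|^2d\mu\le2C_0D$. Moreover,

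$$\tfrac12|\bar u|^2\le(1-\kappa(1-f))|\bar u|^2\le\int_A\nabla^2V[\bar u,\bar u]\,d\mu\le2W+4\kappa C_0D .$$

Hence $\int_Aw\,d\mu$ is at most an absolute multiple of $\kappa^2(D+W)$.

In both cases, the area formula and $L\psi=a$ yield

$$1\ge\mu(T(G))=\int_Ge^{-V\circ T}\det\nabla T\,dx\ge e^{\tau a}\int_Ge^{-\tau^2(\|\nabla u\|^2+w)}d\mu\ge e^{\tau a}\big(f-K\tau^2(D+W)\big).$$

Choose $\tau=2\log(1/f)/a$. Then $K\tau^2(D+W)\ge f(1-f)$. The claim follows from $\log^2f\le(1-f)^2/f$. ∎

**Proof of Theorem 4.1.**

ad 1. It suffices to treat the standard normal measure. Ehrhard's inequality [6] states that $\Phi^{-1}\circ\mu$ is concave under Minkowski combinations of convex sets. So (2) holds if the decreasing function $(1-\Phi)^{1-\theta}$ is convex on $[q,\infty)$. This means that $t(1-\Phi(t))/\phi(t)\ge\theta$ for $t\ge q$. The left side equals $\int_0^\infty e^{-v-v^2/(2t^2)}dv$, which increases with $t$ and has the value $\theta$ at $t=q$.

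ad 2. and 3. Put $\theta=\varepsilon_0=1/(16K)$. Let $A_0,A_1$ be smooth bodies of risk less than $\varepsilon_0$, and let $\rho=1-f$ in the notation of Lemma 4.2. Then $\rho>0$, and $\rho<\varepsilon_0$ on $[0,1]$ by log-concavity. Lemmas 4.2 and 4.4 give

$$\rho''\ge\rho'^2\Big(\frac1{4K\rho}-\frac1{1-\rho}\Big)\ge\frac{\rho'^2}{8K\rho}.$$

So $\rho\rho''\ge\theta\rho'^2$, that is, $\rho^{1-\theta}$ is convex. This is (2) for smooth bodies. A closed convex set of positive measure contains smooth bodies whose measures tend to its own, so (2) holds in general. ∎

We have not tried to optimize the constants in cases 2 and 3. Smoothness cannot simply be omitted (Example 6.2), and in case 3 the threshold $\varepsilon_0$ has to depend on $\kappa$ (Example 6.3).

## 5 Empirical Approximations

Let $\mu_N$ be the empirical measure of independent observations $\xi_1,\dots,\xi_N$ from $\mu$, and put $n=\varepsilon N$. Under (1), the sets $H(x)$ may have infinite Vapnik–Chervonenkis dimension, so we do not estimate $\alpha(\mu,\mu_N)$. Instead we use Lemma 3.2 to localize the problem. It is well known that quadratic growth leads to cube-root rates [11, 17]. Here the growth is automatic and its constant is universal.

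**Theorem 5.1** *There is an absolute constant $C$ with the following property. Assume (1), let $\mu$ be $(\theta,\varepsilon_0)$-tail convex with $4\varepsilon<\varepsilon_0$, and let $\eta,\beta\in(0,1/2]$. If*

$$N\ge\frac C\varepsilon\Big(\frac{m}{\sqrt\theta\,\eta^{3/2}}+\frac{\log(1/\beta)}{\eta^2}\Big),\tag{9}$$

*then, outside an event of probability at most $\beta$, every $\hat x\in\Psi_0(\mu_N)$ satisfies:*

1. *$g(\hat x)\le g(x)$ for all $x\in X$ with $R(x)\le(1-\eta)\varepsilon$;*
2. *$R(\hat x)\le(1+\eta)\varepsilon$;*
3. *$d(x^*,\hat x)\le\varepsilon\sqrt{18\eta/\theta}$ for $x^*\in\Psi_0(\mu)$.*

We write $\mu f=\int f\,d\mu$. If $|f|\le1$ and $\mu f^2\le\delta$, then $\mu e^{\lambda(f-\mu f)}\le e^{\lambda^2\delta}$ for $\lambda\in[0,1]$. Taking $\lambda=t/(2\delta)$ gives Bernstein's bound

$$\mathbb P\big((\mu_N-\mu)f\ge t\big)\le e^{-Nt^2/(4\delta)}\qquad(0<t\le2\delta).\tag{10}$$

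The first lemma extends (10) to functions depending on $\hat x$. It combines the use of Helly's theorem familiar from scenario optimization [4] with the subsampling argument of Clarkson and Shor [5].

**Lemma 5.2** *Let $n\ge m$, let $Z\subseteq X$ be a Borel set, and let $(x,z)\mapsto f_x(z)\in[-1,1]$ be a Borel function on $Z\times\mathbb R^s$ with $\mu f_x^2\le\delta\le1$. Let $0<t\le2\delta$. Outside an event of probability at most*

$$(e^8n/m)^m\,e^{-Nt^2/(8\delta)},$$

*every $\hat x\in\Psi_0(\mu_N)\cap Z$ satisfies $(\mu_N-\mu)f_{\hat x}<t$.*

**Proof.** Put $\lambda=t/(2\delta)$ and $\ell_x=\lambda(f_x-\mu f_x)-\lambda^2\delta$. Then $|\ell_x|\le3$ and $\mu e^{\ell_x}\le1$.

Choose $I\subseteq\{1,\dots,N\}$ at random, independently of the sample, including each index independently with probability $q=m/(n+m)\le1/2$. Let $x_I$ be the $\prec$-minimal point of $X\cap\bigcap_{i\in I}H^{-1}(\xi_i)$. Where it exists, it is a measurable function of $(\xi_i)_{i\in I}$. Define

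$$U=\exp\sum_{i\notin I}\ell_{x_I}(\xi_i)$$

if $x_I$ exists and lies in $Z$, and $U=0$ otherwise. Conditioning on $I$ and $(\xi_i)_{i\in I}$ shows that $\mathbb EU\le1$.

Now fix a sample for which some $\hat x\in\Psi_0(\mu_N)\cap Z$ violates the assertion. Then $\sum_{i=1}^N\ell_{\hat x}(\xi_i)\ge Nt^2/(4\delta)$. The set $B=\{i\mid\xi_i\notin H(\hat x)\}$ has at most $n$ elements.

The convex sets $\{x\in X\mid x\prec\hat x\}$ and $H^{-1}(\xi_i)$, $i\notin B$, have no common point, and all but the first contain $\hat x$. By Helly's theorem, the first set and at most $m$ of the others, with index set $J$, already have no common point. Hence $x_I=\hat x$ whenever $J\subseteq I$ and $I\cap B=\emptyset$.

This event has probability at least $q^m(1-q)^n\ge(m/(2en))^m$. Conditionally on it, the mean of $\log U$ is at least

$$(1-q)\sum_{i=1}^N\ell_{\hat x}(\xi_i)-3q|B|-3|J|\ge\frac{Nt^2}{8\delta}-6m .$$

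By Jensen's inequality, $\mathbb E(U\mid\xi_1,\dots,\xi_N)\ge(m/(e^8n))^me^{Nt^2/(8\delta)}$ for such a sample. Markov's inequality completes the proof. ∎

The second lemma replaces a Vapnik–Chervonenkis assumption.

**Lemma 5.3** *Under the assumptions of Theorem 5.1, let $0<\sigma\le\varepsilon$, and let $S\subseteq X$ be a convex set on which $|R-\varepsilon|\le\sigma$. Put $D=8\min\{\varepsilon,\sqrt{\varepsilon\sigma/\theta}\}$. Then $d\le D$ on $S\times S$. For $8\sigma\le\delta\le8D$, any subset of $S$ with pairwise distances greater than $\delta$ has at most $(8D/\delta)^m$ elements.*

**Proof.** For $x,y\in S$ we have $d(x,y)\le R(x)+R(y)\le4\varepsilon$. Lemma 3.2 gives $\theta d(x,y)^2\le32\varepsilon\sigma$. This proves the first assertion.

Let $x,z\in S$, $\lambda=\delta/(8D)$ and $y=(1-\lambda)x+\lambda z$. Then

$$H(x)\cap H(y)\supseteq(1-\lambda)H(x)+\lambda\big(H(x)\cap H(z)\big).$$

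Inequality (2) with $\theta=0$ yields $\mu(H(x)\setminus H(y))\le\lambda\mu(H(x)\setminus H(z))\le\lambda D$. Therefore

$$d(x,y)=2\mu(H(x)\setminus H(y))+R(x)-R(y)\le2\lambda D+2\sigma\le\delta/2 .$$

Let $x_1,\dots,x_k\in S$ have pairwise distances greater than $\delta$, and let $P$ be their convex hull. By the last estimate, the sets $(1-\lambda)x_i+\lambda P\subseteq P$ are disjoint. Comparing volumes in the affine hull of $P$ gives $k\le\lambda^{-m}$. ∎

**Proof of Theorem 5.1.** Throughout, $C$ is taken sufficiently large. From (9) and $8+\log v\le8v^{1/3}$ for $v\ge1$, we get

$$n\eta\ge C^{2/3}m(n/m)^{1/3}\ge\tfrac18C^{2/3}\,m\log(e^8n/m).\tag{11}$$

ad 1. Let $Y=\{x\in X\mid R(x)\le(1-\eta)\varepsilon\}$, a closed set. We claim that, with exceptional probability at most $e^{-n\eta^2/4}$,

$$\hat x\preceq y\quad\text{for all }\hat x\in\Psi_0(\mu_N)\text{ and }y\in Y.\tag{12}$$

We may assume $Y\neq\emptyset$. Choose $y_j\in Y$ such that each $y\in Y$ satisfies $y_j\preceq y$ for all large $j$. If $g$ attains its infimum on $Y$, a constant sequence serves; otherwise any minimizing sequence does. If (12) fails, then $y_j$ is infeasible for $(P_{\mu_N})$ for all large $j$. The claim follows from (10) and Fatou's lemma, and it implies assertion 1.

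ad 2. Apply Lemma 5.2 with

$$Z=\{x\in X\mid R(x)>2\varepsilon\},\qquad f_x=-\frac{2\varepsilon}{R(x)}\mathbf 1_{\mathbb R^s\setminus H(x)},\qquad\delta=2\varepsilon,\qquad t=\varepsilon.$$

Every $x\in Z$ feasible for $(P_{\mu_N})$ has $(\mu_N-\mu)f_x\ge\varepsilon$. So, by (11), $R(\hat x)\le2\varepsilon$ holds with exceptional probability at most $e^{-n/32}$.

The set $Q=\{x\in X\setminus Y\mid x\preceq y\text{ for all }y\in Y\}$ is Borel, and it is convex by Proposition 2.1. Suppose that (12) holds and $(1+\eta)\varepsilon<R(\hat x)\le2\varepsilon$. Then there is a number $\sigma=2^{-j}\varepsilon\ge\eta\varepsilon$, $j\in\{0,1,\dots\}$, such that

$$\hat x\in S:=\{x\in Q\mid R(x)\le\varepsilon+\sigma\}\quad\text{and}\quad(\mu_N-\mu)(H(\hat x))>\sigma/2.\tag{13}$$

We fix $\sigma$ with $S\neq\emptyset$ and estimate the probability of (13).

Lemma 5.3 applies to $S$. Let $\delta_k=2^{k+3}\sigma$, and let $k^*\ge0$ be the first index with $\delta_{k^*}\ge D$. For $k\le k^*$, let $S_k$ be a maximal subset of $S$ with pairwise distances greater than $\delta_k$. Then $S_{k^*}$ is a single point $x^\circ$. Link each point of $S_k$, $k<k^*$, to a point of $S_{k+1}$ within distance $\delta_{k+1}$. Link each $x\in S$ to the first point $\pi(x)$ of the finite set $S_0$ within distance $8\sigma$. Following the links from $\hat x$ to $x^\circ$ splits $(\mu_N-\mu)(H(\hat x))$ into three parts.

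*The end point.* By (10), $(\mu_N-\mu)(H(x^\circ))<\sigma/8$ with exceptional probability at most $e^{-N\sigma^2/(512\varepsilon)}$.

*The links between the sets $S_k$.* For $k<k^*$, put $w_k=D/\delta_k>1$ and $t_k=\sigma w_k^{-1/4}/64$. Then $\sum_kt_k<\sigma/8$. Let $\Lambda=2^{-15}N\sigma^2/D$. By (9), $\Lambda\ge2^{-18}\sqrt\theta\,n\eta^{3/2}\ge6m$. By (10) and Lemma 5.3, the probability that for some $k$ a link starting in $S_k$ contributes at least $t_k$ is at most

$$\sum_{k<k^*}(8w_k)^me^{-\Lambda\sqrt{w_k}}\le\sum_{k<k^*}e^{-\Lambda\sqrt{w_k}/2}\le2e^{-\Lambda/2}.$$

Here we used $\log(8w)\le3\sqrt w$ for $w\geq1$. Note also that $\Lambda\ge2^{-18}N\sigma^2/\varepsilon$.

*The first link.* Apply Lemma 5.2 with $Z=S$, $f_x=\mathbf 1_{H(x)}-\mathbf 1_{H(\pi(x))}$, $\delta=8\sigma$ and $t=\sigma/4$. By (11) and $N\sigma\ge n\eta$, this link contributes less than $\sigma/4$ with exceptional probability at most $e^{-N\sigma/2048}$.

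The three bounds add up to at most $\sigma/2$. So (13) has probability at most $4e^{-c'N\sigma^2/\varepsilon}$, with an absolute constant $c'>0$. Sum over the dyadic values $\sigma\ge\eta\varepsilon$ and add the two earlier exceptional probabilities. Since $n\eta^2\ge C\log(1/\beta)$, the total is at most $\beta$.

ad 3. Let $x^*\ne\hat x$ and $z=(x^*+\hat x)/2$. If $z\prec x^*$, then $R(z)>\varepsilon$. Otherwise $z\prec\hat x$, and then $z\notin Y$ by (12). So (5) holds with $\alpha=\eta\varepsilon$, and (3) follows as before. ∎

The exponent $3/2$ in (9) cannot be lowered, even for normal distributions (Example 6.5).

## 6 Examples

**Example 6.1** *(The constant.)* Let $m=s=1$, let $\mu$ be standard normal, and put $g(x)=x$ and $H(x)=[x/a-a,\,x/a+a]$. As $a\to\infty$, $R(x)/R(0)\to\cosh x$ locally uniformly. For small $\eta>0$, define $\varepsilon$ and $u,v>0$ by

$$R(0)=(1-\eta)\varepsilon,\qquad R(-u)=\varepsilon,\qquad R(v)=(1+\eta)\varepsilon.$$

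For $X=[-u,v]$ we have $\Psi(\mu)=\{-u\}$.

Let $\alpha=(\eta+\eta^2)\varepsilon$. Obtain $\nu$ by removing mass $\alpha$ from $[-1,1]$ and mass $\alpha$ from the complement of $\bigcup_{x\in X}H(x)$, and placing both at the point $v/a+a$. Then $\alpha(\mu,\nu)=\alpha$, and $v$ is the only feasible point of $(P_\nu)$. Moreover $d(-u,v)\sim R(0)(\sinh u+\sinh v)$. Letting $a\to\infty$ and then $\eta\to0$ gives

$$d(-u,v)^2/(\varepsilon\alpha)\to(2+\sqrt2)^2>11.65 .$$

The upper bound for this ratio given by (3) and Theorem 4.1 tends to 12.

**Example 6.2** *(Log-concavity is not sufficient.)* Let $\mu$ be uniform on $[0,1]^{2l}$, one of the measures for which strong convexity is recorded in [8]. Put $u=\varepsilon/(4l)$, $X=[0,u]$ and $g(x)=-x$. Let $H(x)=\{z\mid z\le h(x)\}$, where $h_i(x)=b(1+x)$ for $i\le l$ and $h_i(x)=b(1-x)$ for $i>l$. Choose $b>0$ with $b^{2l}(1-u^2)^l=1-\varepsilon$. Then $b(1+u)\le1$, so $\mu(H(x))=b^{2l}(1-x^2)^l$ on $X$, and $\Psi(\mu)=\{u\}$.

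Let $\nu=(1-\gamma)\mu+\gamma\delta_{(2,\dots,2)}$ with $1-\gamma=(1-u^2)^l$. Then $\Psi(\nu)=\{0\}$, and

$$\alpha(\mu,\nu)\le\frac{\varepsilon^2}{16l},\qquad d(0,u)\ge(1-\varepsilon)(1-e^{-\varepsilon/4}).$$

So there is no modulus of continuity which is uniform in the dimension.

**Example 6.3** *(The threshold.)* Given $\varepsilon$, choose $\mu$ on $\mathbb R$ as in case 3 of Theorem 4.1, with $V$ constant on $[0,1]$ and $\mu([0,b])=1-\varepsilon$ for some $b<1$. Let $X=[0,1-b]$, $g(x)=x$ and $H(x)=[x,x+b]$. Then $\Psi(\mu)=\{0\}$, whereas $\Psi((1-\gamma)\mu+\gamma\delta_1)=\{1-b\}$ for every $\gamma\in(0,1)$.

**Example 6.4** *(Tail convexity is necessary.)* Let $\mu$ have density $e^{-V}$ on an open convex set $\Omega$, with $V\in C^3(\Omega)$ convex. Suppose that, for some $K\geq1$ and $\varepsilon_1>0$, least-norm solutions satisfy $d^2\le K\varepsilon\alpha$ in all programs with the measure $\mu\otimes\mu$ and $\alpha\le\varepsilon<\varepsilon_1$. We show that $\mu$ is tail convex with $\theta=1/(256K)$ and $\varepsilon_0=\min\{\theta,\varepsilon_1/2\}$.

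With $A_t$, $f$ and $\rho=1-f<\varepsilon_0$ as in the proof of Theorem 4.1, it suffices to show $\rho\rho''\ge\theta\rho'^2$. Where $f'(t)=0$, this follows from log-concavity. Otherwise take a small $h>0$ and consider the program with

$$X=[0,h],\qquad g(x)=-x,\qquad H(x)=A_{t+x}\times A_{t-x}\ \ (x\in X),\qquad1-\varepsilon=f(t+h)f(t-h).$$

Its solution is $h$. Pick $z_0\in H(0)\setminus H(h/2)$, and let $\nu=(1-\gamma)\,\mu\otimes\mu+\gamma\delta_{z_0}$ with

$$\gamma=1-\frac{1-\varepsilon}{f(t)^2}+h^3=h^2\,\frac{f'^2-ff''}{f^2}+o(h^2).$$

The point $0$ is feasible for $(P_\nu)$. Since $f(t+x)f(t-x)\le f(t)^2$, every feasible point $y$ satisfies $z_0\in H(y)$, hence $y<h/2$. Consequently $d(h,y)\ge f|f'|h/2+o(h)$.

As $h\to0$, the assumed estimate gives $f^4\rho'^2\le8K\rho(\rho'^2+f\rho'')$. Since $1/2\le f\le1$ and $\rho\le\theta$, this implies $\rho\rho''\ge\theta\rho'^2$.

**Example 6.5** *(The sample size.)* Let $\varepsilon\le\eta\le10^{-3}$, $l\ge6000\,\eta^{-1/2}$ and $\delta=\sqrt\eta$. Let $\mu$ be standard normal on $\mathbb R^{2l}$. The functions $\zeta_j(z)=-\log(1-\Phi(z_j))$ are convex, and under $\mu$ they are independent standard exponential variables. For $x=(t,y)\in X=\mathbb R\times[-\delta,\delta]^l$, put $g(x)=t$ and

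$$H(x)=\{z\mid\zeta_{2i-1}(z)\le t+y_i,\ \zeta_{2i}(z)\le t-y_i\ (i=1,\dots,l)\}.$$

Thus $m=l+1$. We show that if

$$l\eta^{-3/2}/1000\le n\le l\eta^{-3/2}/500,$$

then with probability at least $1/2$ all empirical solutions violate assertion 2 of Theorem 5.1.

Define $t_0$ by $2le^{-t_0}=(1+3\eta)\varepsilon$. Every $x\in X$ with $t\le t_0$ has $R(x)\ge1-e^{-(1+3\eta)\varepsilon}>(1+\eta)\varepsilon$. So it suffices to find an empirically feasible point with $t=t_0$.

Let $U_i^\pm$ be the total number of violations of the $i$-th pair of inequalities in the sample, for $t=t_0$ and $y_i=\pm\delta$. With $k=2Ne^{-t_0}$ we have $\eta^{-1/2}\le k\le\eta^{-3/2}/400$ and $\mathbb EU_i^\pm=k\cosh\delta\le(1+\eta)k$.

The difference $U_i^+-U_i^-$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $v\ge k\delta\ge1$, and its fourth moment is at most $4v^2$. Hölder's inequality gives $\mathbb E|U_i^+-U_i^-|\ge\sqrt v/2$, so

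$$\mathbb E\min\{U_i^+,U_i^-\}\le(1+\eta)k-\tfrac14\sqrt{k\delta}\le(1-4\eta)k .$$

These minima are independent, and each has variance at most $\operatorname{Var}U_i^++\operatorname{Var}U_i^-\le2(1+\eta)k$. Their sum therefore has mean at most $(1-\eta)n$ and variance at most $3n$. By Chebyshev's inequality, it exceeds $n$ with probability at most $3/(n\eta^2)\le1/2$. When it does not, the better choice of each sign gives a feasible point with $t=t_0$.

The other term in (9) is needed already for estimating a quantile, which is the case $m=s=1$, $g(x)=x$, $H(x)=(-\infty,x]$.
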